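# One Free Parameter in the Transition Rates Makes the Stabilization of Jump Linear Systems NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the transition rates of a continuous-time jump linear system are fixed, its stabilization and optimal control reduce to linear matrix inequalities (LMIs). We show that the problem becomes NP-hard when the rate matrix may be chosen on a line segment. This holds for third-order, single-input systems with observed state and mode. It also holds under a promise on the optimal cost (a bound written in binary) that makes the fixed-rate problem solvable in polynomial time. We then consider second-order, single-input systems whose rates are all multiplied by one factor. On any prescribed interval bounded away from zero and infinity, mean-square stabilizability can follow exactly the sign of any rational polynomial in that factor. For $N$ modes and each fixed order $n\ge2$, the largest number of separate intervals of a segment on which stabilizability fails is $2^{\Theta(N)}$. For $n=1$ it is $O(N)$.

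## NOTATION

A symmetric matrix $X$ is identified with the quadratic form $X[x]=x^TXx$. Inequalities between such matrices refer to the semidefinite order. For $a,b\ge0$, the parallel sum is $a:b=ab/(a+b)$, with $0:0=0$. A rate matrix $\Pi=(\pi_{ij})$ has nonnegative off-diagonal entries and zero row sums. Mode $j\ne i$ is a *successor* of mode $i$ if $\pi_{ij}>0$. The letter $C$ denotes absolute constants.

## I. INTRODUCTION

We study the dependence on $\Pi$ of the coupled Riccati equations

$$\mathcal R_i(X):=\mathcal L_i(X)-X_iB_iB_i^TX_i+I=0,\qquad i=1,\dots,N,\tag{1}$$

where $X=(X_1,\dots,X_N)$ consists of symmetric matrices of order $n$, and

$$\mathcal L_i(X)=A_i^TX_i+X_iA_i+\sum_{j=1}^N\pi_{ij}X_j .$$

These equations give the optimal control, for identity weights, of the jump linear system

$$\dot x=A_rx+B_ru,\tag{2}$$

in which $r$ is a Markov process with rate matrix $\Pi$. Both $x$ and $r$ are observed.

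Ait Rami and El Ghaoui [1] showed that one LMI problem yields the maximal solution of (1). Their only hypothesis, mean-square stabilizability, is checked by another LMI. Both LMIs require $\Pi$ to be fixed. Rates, however, are often uncertain or open to design, and one may ask whether the tractability survives. The smallest extension has one scalar parameter:

$$\Pi(t)=(1-t)\Pi_0+t\Pi_1,\qquad 0\le t\le1.\tag{3}$$

Existing methods for uncertain or adjustable rates include sufficient LMI conditions [2] and iterative schemes [3]. The classical hardness results of robust control use a growing number of parameters [4], [5]. The hardness result of [6] concerns discrete-time jump systems whose transition probabilities vary with time in a polytope. One constant parameter is usually harmless: for fixed gains, stability along (3) can change only at the roots of a determinant of polynomial size [7]. Lawley, Mattingly and Reed [8] gave uncontrolled systems whose almost sure stability changes arbitrarily many times with the switching speed, using a growing state dimension. We know of no earlier hardness result, and no exponential lower bound, for mean-square stabilizability along (3).

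In this paper we prove both. We build systems of order three whose stabilizability is decided by a prescribed Boolean circuit applied to the first $k$ binary digits of $t$, except near the points where these digits change. The stability margins are comparable to the spacing $2^{-k}$ of those points, and the optimal costs have polynomially many digits before the binary point. The difficulty therefore lies in the choice of $t$ and not in the accuracy needed to solve an LMI. A second construction, of order two, treats a common change of speed of all transitions. It is exact, but it comes with no bound on margins or costs.

Several ingredients are borrowed. The first construction rests on the fact that right-half-plane zeros limit what high gain can achieve [9]. The second uses the parallel sum and series–parallel duality [10]. It represents numbers as differences and compares a circuit with a dual one, as Tarasov and Vyalyi [11] did for general semidefinite programs. Hardness of real-root questions for univariate polynomials given by short programs was shown by Perrucci and Sabia [12].

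Section II recalls what we need from [1]. Section III states the main result, and Section IV treats changes of speed. Section V gives matching upper bounds, and Section VI an explicit example. The constructions and their proofs are in the Appendix.

## II. PRELIMINARIES

*Definition 2.1:* System (2) is *mean-square stabilizable* if some feedback $u=K_rx$ makes $\mathbf E|x|^2$ tend to zero from every initial state and mode. As in [1], we call this property H).

*Theorem 2.1 ([1, Theorems 2.1 and 3.1]):* Each of the following conditions is equivalent to H).

1. There are $K_i$ and $X_i>0$ with $\mathcal L_i(X)+X_iB_iK_i+K_i^TB_i^TX_i<0$ for all $i$.
2. There are $Y_i$ and $Z_i>0$ with $A_iZ_i+Z_iA_i^T+B_iY_i+Y_i^TB_i^T+\sum_j\pi_{ji}Z_j<0$ for all $i$.

Under H), equation (1) has a solution $P$ with $P_i\ge0$ that is maximal: if $\mathcal R_i(X)\ge0$ for all $i$, then $X_i\le P_i$ for all $i$.

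Along (3), we put $V(t)=\sum_i\operatorname{Tr}P_i$ when H) holds, and $V(t)=\infty$ otherwise.

*Lemma 2.2:* Property H) fails if and only if there is $X\neq0$ with

$$X_i\ge0,\qquad X_iB_i=0,\qquad \mathcal L_i(X)\ge0,\qquad i=1,\dots,N.\tag{4}$$

*Proof:* A subspace of symmetric matrices misses the positive definite cone exactly when it is orthogonal to a nonzero positive semidefinite matrix. Apply this to condition 2, with multipliers $X_i\ge0$ for the main inequalities and $W_i\ge0$ for $Z_i>0$. Orthogonality means $X_iB_i=0$ and $W_i=\mathcal L_i(X)$. ∎

We call such an $X$ an *obstruction*.

## III. MAIN RESULT

For $b\in\{0,1\}^k$, let $I_b$ be the closed interval of length $2^{-k}$ with left endpoint $\sum_jb_j2^{-j}$. Let $I_b'$ be its closed middle half.

*Theorem 3.1:* Let $\psi:\{0,1\}^k\to\{0,1\}$ be computed from the variables and their negations by a circuit with $\ell$ binary AND and OR gates. In polynomial time one can construct a system (2), (3) with $n=3$, one input and $N\le5k+3\ell-1$ modes, such that for every $b$:

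1. If $\psi(b)=1$, then H) fails for all $t\in I_b$.
2. If $\psi(b)=0$, then H) holds and $V(t)\le2^{CkN}$ for all $t\in I_b'$.

Both conclusions remain true when every $A_i$ is replaced by $A_i+\sigma I$, with $|\sigma|\le2^{-k-6}$. The entries of $A_i$ and $B_i$ are multiples of $2^{-k-5}$ in $[-2,2]$. Each mode has at most three successors, and each positive rate is $1$, $1+t$ or $2-t$.

A second such system has the same properties with $I_b$ and $I_b'$ exchanged.

In the next statement, the input consists of rational matrices $A_i,B_i,\Pi_0,\Pi_1$ and a positive integer $M$, all written in binary.

*Corollary 3.2:* Consider the problem of distinguishing

- (yes) $V(t)\le M$ for some $t\in[0,1]$, from
- (no) H) fails for every $t\in[0,1]$.

This promise problem is solvable in polynomial time if $\Pi_0=\Pi_1$. In general it is NP-complete, already for $n=3$ and one input.

For $n=3$ and one input, it is also coNP-hard to distinguish "$V(t)\le M$ for every $t$" from "H) fails for some $t$."

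*Remark:* The binary encoding of $M$ matters. Let $\Delta$ be the largest absolute entry of $\Pi_1-\Pi_0$. Suppose that $V(t)\le M$ and $2\Delta M|t'-t|\le1$. With $K_i=-B_i^TP_i$ and $X=2P$, the left side of condition 1 at $t'$ is at most $-I-K_i^TK_i$. The usual Lyapunov comparison gives $V(t')\le2M$. Hence $O(1+\Delta M)$ LMI problems on a grid solve the first problem above. By the corollary, no method can reduce the dependence on $M$ to a polynomial in $\log M$, while staying polynomial in the other data, unless P = NP.

## IV. CHANGES OF SWITCHING SPEED

In Theorem 3.1 some rates increase while others decrease. We now consider the family $\lambda\Pi$, in which only the speed $\lambda$ of the Markov process varies.

A *program* of length $\ell$ computes a polynomial from $\lambda$ and rational constants by $\ell$ additions, subtractions and multiplications. Intermediate results may be reused.

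*Theorem 4.1:* Let $0<p<q$ be rational, and let $f$ be computed by a program of length $\ell\ge1$. In polynomial time one can construct a rational system with $n=2$, one input and at most $C\ell$ modes such that, for all $\lambda\in(p,q)$,

$$\text{H) holds for the rate matrix }\lambda\Pi\iff f(\lambda)>0 .$$

*Corollary 4.2:* For rational second-order, single-input systems:

1. Every finite union of open subintervals of $(p,q)$ with rational endpoints is the set of speeds in $(p,q)$ at which some system satisfies H).
2. Deciding whether H) holds for some $\lambda\in(1,2)$ is NP-hard.

## V. LIMITS OF THE CONSTRUCTIONS

Let $\kappa(N,n)$ be the largest number of connected components of the set of $t\in[0,1]$ at which H) fails. The maximum is over all systems (2), (3) with $N$ modes and order $n$, with any number of inputs.

*Theorem 5.1:* The following bounds hold.

1. $\kappa(N,n)\le3\cdot25^{Nn^2}$.
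2. For $n\ge2$, $\kappa(N,n)\ge2^{\Omega(N)}$, even with one input and $\Pi_1=2\Pi_0$.
3. For $n\ge3$ and $N\ge4$, $\kappa(N,n)\ge2^{\lfloor(N+1)/5\rfloor-1}$.
4. $\kappa(N,1)\le N+1$.

Thus $\kappa(N,n)=2^{\Theta(N)}$ for each fixed $n\ge2$, and order two is the smallest for which this happens.

*Remark:* An LMI that is jointly affine in $t$ and any auxiliary variables is feasible on an interval of values of $t$. An exact description of H) by a union of such LMIs therefore needs $2^{\Omega(N)}$ of them in the worst case, whatever their sizes. This conclusion uses no complexity assumption.

## VI. AN EXAMPLE

Write $x=(\xi,\eta,\zeta)$. The table gives the system of Theorem 3.1 for $k=2$ and $\psi(b)=b_2$, with one unused mode omitted. The last column is an obstruction for every $t\in[\frac14,\frac12]$.

| Mode | $A_ix$ | $B_i$ | Successors (rate) | $X_i[x]$ |
|---|---|---|---|---|
| $S_0$ | $(0,\ \eta-\xi,\ 0)$ | $(1,\frac12,0)$ | $D_2^+$ (1) | $(\eta-\frac12\xi)^2$ |
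| $T_1$ | $\frac{63}{128}x$ | $(0,0,1)$ | $S_0$ (1) | $16(\eta-\frac12\xi)^2$ |
| $D_1^+$ | $(\frac{65}{64}\xi-\frac12\eta,\ 0,\ 0)$ | $(0,1,0)$ | $T_1$ ($2-t$) | $0$ |
| $D_1^-$ | $(\frac{33}{64}\xi+\frac12\eta,\ 0,\ 0)$ | $(0,1,0)$ | $T_1$ ($1+t$) | $\xi^2$ |
| $S_1^+$ | $(0,\ 0,\ \zeta-\eta-\frac34\xi)$ | $(1,0,\frac14)$ | $D_1^+$ (1) | $0$ |
| $S_1^-$ | $(0,\ 0,\ \zeta-\eta-\frac14\xi)$ | $(1,0,-\frac14)$ | $D_1^-$ (1) | $(\zeta-\eta+\frac14\xi)^2$ |
| $T_2$ | $\frac{191}{128}x$ | $(0,1,0)$ | $T_1,S_1^+,S_1^-$ (1 each) | $16(\zeta-\frac14\xi)^2$ |
| $D_2^+$ | $(\frac{65}{64}\xi-\frac12\zeta,\ 0,\ 0)$ | $(0,0,1)$ | $T_2$ ($2-t$) | $\xi^2$ |

The system is stabilizable on $[\frac1{16},\frac3{16}]$ and $[\frac9{16},\frac{11}{16}]$. It is not stabilizable on $[\frac14,\frac12]$ or $[\frac34,1]$.

The example shows the mechanism. The kernel of the form in mode $T_j$ stores a threshold, here $\frac12$ and then $\frac14$. Seen as an output of mode $D_j^\pm$, this form has a zero whose stability, once the exit rate is included, compares $t$ with the threshold. The outcome selects the next threshold. The coupled inequalities thus carry out a binary search for $t$.

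## VII. CONCLUSION

Unless P = NP, the tractability established in [1] cannot be extended to even one free parameter in the transition rates. The obstacle is present with three states, one input and full observation. With two states, the number of stabilizability windows can already be exponential in the number of modes, and this order of growth is the largest possible.

Our constructions use many modes. We do not know whether the same behavior occurs with two modes and a growing state dimension.

## APPENDIX

### A. Proof of Theorem 3.1

**Construction.** Write $x=(\xi,\eta,\zeta)$, with unit vectors $e_\xi,e_\eta,e_\zeta$. Put $(y_j,e_j)=(\eta,e_\eta)$ for odd $j$ and $(y_j,e_j)=(\zeta,e_\zeta)$ for even $j$. Let $\gamma=2^{-k-3}$. Take $\delta=\gamma$ for the first system and $\delta=-\gamma$ for the second.

With $F_i=A_i+\frac12\pi_{ii}I$, we have

$$\mathcal L_i(X)[x]=2x^TX_iF_ix+\sum_{j\ne i}\pi_{ij}X_j[x].\tag{5}$$

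There are three kinds of modes. For the first two, the rates are constant, so prescribing $F_i$ determines $A_i$.

- A *junction* has $F_i=-\frac\gamma4I$ and jumps at rate 1 to each successor. Its input vector is specified below.

- A *relay* has one successor, reached at rate 1. It is specified by a linear form $c$ in which $\eta$ or $\zeta$ has coefficient $\pm1$. Choose $v\in\{\pm e_\eta,\pm e_\zeta\}$ with $c(v)=1$, and set
$$B_i=e_\xi-c(e_\xi)v,\qquad F_ix=-\tfrac12x+\big(c(x)-\tfrac12\xi\big)v.$$
Then $c(B_i)=0$ and $2c(F_ix)=c(x)-\xi$.

- The *comparators* $D_j^\pm$, $1\le j\le k$, have input vector $e_j$ and the single successor $T_j$, defined below. Their data are
$$D_j^+:\quad A_ix=\tfrac12\big((2+\delta)\xi-y_j\big)e_\xi,\quad\text{rate }2-t,$$
$$D_j^-:\quad A_ix=\tfrac12\big((1+\delta)\xi+y_j\big)e_\xi,\quad\text{rate }1+t.$$

For every real $\theta$, the comparator $D_j^\pm$ satisfies

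$$2e_\xi^TF_ix=\omega^\pm(\theta)\,\xi\mp(y_j-\theta\xi),\qquad \omega^\pm(\theta)=\pm(t-\theta)+\delta.\tag{6}$$

Mode $D_j^+$ represents the literal "$b_j=1$," and $D_j^-$ the literal "$b_j=0$." We may assume that the two arguments of each gate are distinct. Each gate is represented by a junction with input vector $e_\eta$.

- For an OR gate, the successors are the modes representing its two arguments.
- For an AND gate, the successors are two new relays, with forms $\eta$ and $\xi-\eta$. Their successors are the modes representing the first and second argument, respectively.

We call the modes that represent literals and gates *logical modes*. The remaining modes are as follows.

- $S_0$ is a relay with form $y_1-\frac12\xi$. Its successor represents the output of the circuit.
- For $1\le j<k$, $S_j^\pm$ is a relay with form $y_{j+1}-y_j\mp2^{-j-1}\xi$ and successor $D_j^\pm$.
- For $1\le j\le k$, $T_j$ is a junction with input vector $e_{j+1}$. The successor of $T_1$ is $S_0$. The successors of $T_{j+1}$ are $T_j,S_j^+,S_j^-$.

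The stated bounds on $N$ and on the data are immediate.

Now fix $b$, so that each logical mode is true or false. Put

$$\theta_j=\sum_{i<j}b_i2^{-i}+2^{-j},\qquad w_j=y_j-\theta_j\xi .$$

The form of $S_0$ is $w_1$. Of the two relays $S_j^\pm$, the one with a true successor has form $w_{j+1}-w_j$.

On $I_b$ we have $t\ge\theta_j$ if $b_j=1$, and $t\le\theta_j$ if $b_j=0$. On $I_b'$ we also have $|t-\theta_j|\ge2\gamma$. For the first system, it follows that

$$\omega^\pm(\theta_j)\ge\gamma\quad\text{for every true comparator, when }t\in I_b,\tag{7}$$

$$\omega^\pm(\theta_j)\le-\gamma\quad\text{for every false comparator, when }t\in I_b'.\tag{8}$$

For the second system, (7) and (8) hold with the intervals exchanged. The rest of the proof applies to both systems.

**Case when $\psi(b)=1$.** Assume the inequalities (7). Define $X_i[x]$ to be

- $w_j^2/(2\gamma)$ in $T_j$;
- $\xi^2$ in each true logical mode;
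- $c(x)^2$ in each relay whose successor is true;
- $0$ in all other modes.

Then $X\ne0$, $X_i\ge0$ and $X_iB_i=0$. We check from (5) that

$$\mathcal L_i(X)\ge\tfrac\gamma2X_i\quad\text{for all }i.\tag{9}$$

This is clear when $X_i=0$. In a relay with a true successor,

$$\mathcal L_i(X)[x]=c^2-c\xi+\xi^2\ge\tfrac34c^2 .$$

In a true comparator the rate is at least 1, so (6) and (7) give

$$\big(\mathcal L_i(X)-\tfrac\gamma2X_i\big)[x]\ \ge\ \tfrac\gamma2\xi^2\mp\xi w_j+\frac{w_j^2}{2\gamma}=\frac{(\gamma\xi\mp w_j)^2}{2\gamma}.$$

In a junction, (9) says that the forms of the successors add up to at least $\gamma X_i$. There are four cases.

- For a true OR gate, the sum is at least $\xi^2$.
- For a true AND gate, it is $\eta^2+(\xi-\eta)^2\ge\frac12\xi^2$.
- For $T_1$, it is $w_1^2$, because the output is true.
- For $T_{j+1}$, it is at least $w_j^2+(w_{j+1}-w_j)^2\ge\frac12w_{j+1}^2$.

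This proves (9). The shift by $\sigma I$ adds $2\sigma X_i$ to $\mathcal L_i(X)$, and $|\sigma|\le\gamma/8$. Hence $X$ is an obstruction for the shifted system as well, and H) fails.

**Case when $\psi(b)=0$.** Assume the inequalities (8). Call a vector *cheap* in a mode if this follows from the rules below.

- (R1) $B_i$ is cheap in mode $i$.
- (R2) A linear combination of at most three vectors that are cheap in mode $i$ is cheap in mode $i$.
- (R3) If $z$ is cheap in every successor of $i$, and $F_iz=-\alpha z+uB_i$ with $\alpha\ge\gamma/4$ and $u$ real, then $z$ is cheap in mode $i$.

Call a mode *cleared* if every vector is cheap in it. The condition on $F_iz$ in (R3) holds for the following vectors.

- In a junction, it holds for every $z$.
- In a relay, it holds on the plane $c=\xi/2$. This plane contains $2B_i+v$ and the line $c=\xi=0$.
- In $D_j^\pm$, it holds for $e_{j+1}$. By (6), it also holds for $e_\xi+\theta e_j$ whenever $\omega^\pm(\theta)\le-\gamma$.

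We show in four steps that all modes are cleared.

*Step 1: The plane $\xi=0$ is cheap in every logical mode, and the plane $c=0$ is cheap in every relay.*

In $D_j^\pm$, the vector $e_j$ is cheap by (R1). The vector $e_{j+1}$ is the input vector of $T_j$, so it is cheap in $D_j^\pm$ by (R3).

If the plane $\xi=0$ is cheap in the successor of a relay, then the line $c=\xi=0$ is cheap in the relay. Together with $B_i$, this line spans the plane $c=0$.

Now proceed through the gates in order. An OR gate inherits the plane $\xi=0$. In an AND gate, $e_\zeta$ is inherited from the two relays, and $e_\eta$ is the input vector. This proves Step 1.

Note also that a relay with a cleared successor is cleared, since $2B_i+v$ is then cheap and lies outside the plane $c=0$.

*Step 2: The plane $w_j=0$ is cheap in $T_j$, and every false comparator is cleared.*

Mode $T_1$ inherits the plane $w_1=0$ from $S_0$. Suppose that the plane $w_j=0$ is cheap in $T_j$. It contains $e_\xi+\theta_je_j$. By (8), this vector is cheap in the false comparator of index $j$, which is therefore cleared.

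If $j<k$, the corresponding relay $S_j^\pm$ is cleared too. In the other relay, the plane $w_{j+1}=w_j$ is cheap by Step 1. Both $w_j$ and $w_{j+1}$ vanish at

$$z=e_\xi+\theta_je_j+\theta_{j+1}e_{j+1}.$$

So $z$ is cheap in all three successors of $T_{j+1}$, and hence in $T_{j+1}$. Together with the input vector $e_{j+2}=e_j$, it spans the plane $w_{j+1}=0$.

*Step 3: Every false gate is cleared.*

Proceed through the gates in order. A false OR gate has only cleared successors. A false AND gate has at least one cleared relay, so it inherits the plane $\eta=0$ or the plane $\xi=\eta$ from the other relay. Either plane spans $\mathbb R^3$ together with $e_\eta$. In particular, the output mode is cleared.

*Step 4: Every mode is cleared.*

A mode whose successors are all cleared is itself cleared. We have seen this for junctions and relays. For $D_j^\pm$, use $\theta=t\pm1$, for which $\omega^\pm(\theta)=\delta-1$. By Step 3, $S_0$ is cleared. The transition graph becomes acyclic when the transition out of $S_0$ is deleted, so the claim follows by induction.

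These four steps derive that $e_\xi,e_\eta,e_\zeta$ are cheap in every mode, using $O(N)$ applications of the rules. All vectors and numbers $u$ involved are bounded by an absolute constant. So are the coefficients in (R2), because each spanning set above can be chosen with bounded entries and a maximal minor equal to $\pm1$.

We now turn the derivation into an estimate. From here on, $\mathcal L$ refers to the system shifted by $\sigma I$, while $F_i$ remains unshifted. Suppose that $\varepsilon\ge0$ and

$$X_i\ge0,\qquad |X_iB_i|\le\varepsilon,\qquad \mathcal L_i(X)\ge-\varepsilon I\quad\text{for all }i.\tag{10}$$

Rule (R1) produces a vector with $X_i[B_i]\le C\varepsilon$. Rule (R2) increases a bound on $X_i[\cdot]$ by at most a constant factor, since $X_i[\cdot]^{1/2}$ is a seminorm. For (R3), equation (5) and $\alpha-\sigma\ge\gamma/8$ give

$$\tfrac\gamma4X_i[z]\le\sum_{j\ne i}\pi_{ij}X_j[z]+\big(|z|^2+2|u||z|\big)\varepsilon .$$

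The total exit rate is at most 3. Thus each application of a rule multiplies the bound by at most $C/\gamma$, and

$$\max_i\|X_i\|\le2^{CkN}\varepsilon.\tag{11}$$

Taking $\varepsilon=0$ shows that there is no obstruction, so H) holds.

Let $P$ be the maximal solution of (1), and put $\mu=\max_i\|P_i\|$. By (1), $\mathcal L_i(P)\ge-I$ and $|P_iB_i|^2\le1+C\mu$. Hence $P$ satisfies (10) with $\varepsilon=(1+C\mu)^{1/2}$. Inequality (11) becomes $\mu\le2^{CkN}(1+C\mu)^{1/2}$. Since $V(t)\le3N\mu$, this proves the bound on $V(t)$ with a larger constant. ∎

### B. Proof of Corollary 3.2

*Fixed rates.* Maximize $\sum_i\operatorname{Tr}X_i$ subject to

$$\mathcal R_i(X)\ge0,\qquad X_i\ge-I,\qquad \sum_i\operatorname{Tr}X_i\le M+2.$$

By a Schur complement, this is the LMI problem of [1] with two added bounds. Its value is $\min\{V,M+2\}$. Under H), this follows from maximality of $P$ and convexity. Otherwise, a suitable multiple of an obstruction attains $M+2$.

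Since $\mathcal R_i(0)=I$, the feasible set lies between two balls about $0$ whose radii have polynomial bit length. The ellipsoid method [13] therefore finds the value to within $\frac12$ in polynomial time.

*Membership in NP.* Suppose that $V(t)\le M$. With $K_i=-B_i^TP_i$ and $X=P$, the left side of condition 1 of Theorem 2.1 is at most $-I$. The norms of $P$ and $K$ are at most exponential in the input length. We may therefore add a small multiple of $I$ to each $P_i$, and then round $t,K,X$ to polynomially many bits, while keeping $X_i>0$ and the strict inequalities. The result is a certificate that can be checked in polynomial time. A no-instance has no such certificate.

*Hardness.* Let $\varphi$ be a 3-CNF formula, and take $M=2^{CkN}$. Apply the first system of Theorem 3.1 to $\psi=\neg\varphi$. If $\varphi$ is satisfiable, then $V(t)\le M$ for some $t$. Otherwise H) fails on every $I_b$, hence on all of $[0,1]$.

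For the last assertion, apply the second system to $\psi=\varphi$. If $\varphi$ is unsatisfiable, then $V\le M$ throughout $[0,1]$. Otherwise H) fails on some $I_b'$. ∎

### C. Proof of Theorem 4.1

**Basic modes.** Each mode carries a nonzero rational linear form $c$ on $\mathbb R^2$, and its input vector spans $\ker c$. The first two conditions in (4) then say that $X_i=sc^2$ for some $s\ge0$. We call $s$ the *level* of the mode. For $\lambda\in(p,q)$, the condition $\mathcal L_i(X)\ge0$ takes the following forms.

1. An *averaging mode* has $A=\frac\alpha2I$, where $\alpha\in\{0,p\}$. Its successors carry the same form $c$ and are reached at rates $\lambda a_j$, with $\sum a_j=1$. The condition is
$$s\le\frac\lambda{\lambda-\alpha}\sum_ja_js_j .$$

2. A *turning mode* has one successor, reached at rate $\lambda$, with level $s'$ and a form $c'$ independent of $c$. Choose $A$ so that $c(Ax)=\frac\rho2c(x)-c'(x)$, where $\rho\in\{q,2q\}$. The condition is $s\big((\rho-\lambda)c^2-2cc'\big)+\lambda s'c'^2\ge0$, that is,
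$$s\le\lambda(\rho-\lambda)s'.$$

3. A *harmonic mode* has $A=0$ and two successors, each reached at rate $\lambda/2$. Their forms $c_1,c_2$ are independent, and $c=\frac12(c_1+c_2)$. The condition is $2sc^2\le s_1c_1^2+s_2c_2^2$, that is,
$$s\le2(s_1:s_2).$$

**Links.** Let $g$ be a positive function on $(p,q)$, and consider a source mode with form $c'$ and level $s'$. A *link of gain $g$* from $c'$ to $c$ is a finite set of new modes, which jump only to each other or to the source, with a designated output mode of form $c$. For each $\lambda\in(p,q)$, the inequalities of the new modes must have three properties.

- They force the output level to be at most $gs'$.
- For each $s'\ge0$, they have a solution with output level $gs'$.
- They force all new levels to vanish when $s'=0$.

Let $\mathcal G$ be the set of gains for which links exist between all pairs of forms.

Links in series show that $\mathcal G$ is closed under products. Averaging modes with $\alpha=0$ give rational convex combinations, and harmonic modes give $2(g_1:g_2)$. Rescaling the output form multiplies a gain by any positive rational square. Convex combinations then give all positive rational multiples. Consequently, $\mathcal G$ is closed under sums and parallel sums.

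We need three more rules.

(a) If links of gain $g$ exist whenever $c$ and $c'$ are independent, then $g\in\mathcal G$. Indeed, write $c=\frac12(c_1+c_2)$ with $c_1,c_2,c'$ pairwise independent, and use $2(g:g)=g$.

(b) If $g_1,g_2\in\mathcal G$ and $g_2<1$, then $g_1/(1-g_2)\in\mathcal G$. To see this, let the output mode average a link of gain $2g_1$ from the source and a link of gain $2g_2$ from itself. This imposes $s\le g_1s'+g_2s$.

(c) If $g\in\mathcal G$, then $(1-p/\lambda+1/g)^{-1}\in\mathcal G$. By (a), we may assume that $c$ and $c'$ are independent. Use a harmonic mode with $c_1=c'$ and $c_2=2c-c'$. Its first successor is an averaging mode with $\alpha=p$ that jumps to the source. Its second successor is the output of a link of gain $g$. The resulting gain is twice the required function.

By (a), $\lambda(q-\lambda)$ and $\lambda(2q-\lambda)$ belong to $\mathcal G$. Since $1-\lambda(2q-\lambda)/q^2=(q-\lambda)^2/q^2$, rule (b) gives

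$$m:=\frac\lambda{q-\lambda}\in\mathcal G.$$

Rule (c) with $g=(q/p)m$ yields the constant $(1-p/q)^{-1}$. Hence $\mathcal G$ contains all positive rational constants. Rule (c) with $g=\lambda(q-\lambda)/(pq)$ yields

$$h:=\frac{q-\lambda}{p+q-\lambda}\in\mathcal G.$$

Finally, $1/h=(p+q)/q+(p/q)m$ belongs to $\mathcal G$.

**Positive circuits.** A *positive circuit* starts from the value 1. Its operations are sums, parallel sums, and multiplication by $h$, by $1/h$ or by a positive rational. These operations are monotone and positively homogeneous. Each is realized by a bounded number of modes, using constant links to adjust the forms. A mode may be the successor of many others, so values can be reused. A positive circuit with $L$ operations and output $g$ therefore gives a link of gain $g$ with $O(L)$ modes.

Exchanging sums with parallel sums, and inverting every multiplier, replaces each value in the circuit by its reciprocal. Thus $1/g$ also has a link with $O(L)$ modes.

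**Simulation of the program.** Call a function a *difference* if it is given as the difference of two values of a positive circuit. Sums and negatives of differences are again differences, at bounded cost. We represent each value of the program as $a/d$, where $a$ and $d$ are differences and $d>0$. This is clear for rational constants. For the variable, use

$$\lambda=\frac{q-(p+q)h}{1-h}.$$

To add, subtract or multiply $a/d$ and $a'/d'$, it suffices to obtain $aa',ad',da',dd'$ as differences, up to one common positive factor. Let $E$ be twice the sum of the eight circuit values that define $a,d,a',d'$. Take $z\in\{a,d\}$ and $z'\in\{a',d'\}$. All four functions $E\pm z\pm z'$ are positive combinations of those eight values. From $(E+w):(E-w)=(E^2-w^2)/(2E)$, we get

$$\big[(E+z-z'):(E-z+z')\big]-\big[(E+z+z'):(E-z-z')\big]=\frac2E\,zz'.$$

The factor $2/E$ is the same for all four products. Each step of the program therefore costs a bounded number of operations. At the end we have a positive circuit with $O(\ell)$ operations and two values $g_+,g_-$ such that $g_+-g_-$ has the sign of $f$.

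**Closing the loop.** Take a link of gain $g_-/g_+$ from a form $c$ to itself. Let its source be an averaging mode with $\alpha=0$ whose only successor is the output of the link. In an obstruction, the level of the source satisfies $s\le(g_-/g_+)s$.

If $f(\lambda)>0$, this forces $s=0$, and then all levels vanish. If $f(\lambda)\le0$, then $s=1$ extends to an obstruction. Lemma 2.2 completes the proof. ∎

### D. Proof of Corollary 4.2

For part 1, take a polynomial whose roots are the boundary points of the given set in $(p,q)$. Use a double root where two of its intervals meet and a simple root elsewhere. With the right overall sign, its positivity set in $(p,q)$ is the given set.

For part 2, take a 3-CNF formula with $k$ variables and $\nu$ clauses. Put $L=20\nu$ and

$$z_1=4\lambda-6,\qquad z_{j+1}=L(z_j^2-1).$$

Write each literal as a pair $(j,\epsilon)$, with $\epsilon=1$ for variable $j$ and $\epsilon=-1$ for its negation. Define

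$$f(\lambda)=1-\sum_{\text{clauses}}\ \prod_{(j,\epsilon)\text{ in the clause}}(1-\epsilon z_j)^2.$$

This polynomial has a program of length $O(k+\nu)$. If $f(\lambda)>0$, every clause has a literal with $\epsilon z_j>0$. The formula is then satisfiable.

Conversely, let $\beta\in\{\pm1\}^k$ satisfy the formula. Set $z_k=\beta_k$ and $z_j=\beta_j(1+z_{j+1}/L)^{1/2}$ for $j<k$. By induction, $|z_j|<2$ and $|z_j-\beta_j|\le2/L$. These values come from some $\lambda\in(1,2)$. Each clause contributes at most $3^4(2/L)^2$, so $f(\lambda)\ge1-324\nu/L^2>0$. Now apply Theorem 4.1. ∎

### E. Proof of Theorem 5.1

*Part 1.* In (4), write $X_i=U_iU_i^T$ and $\mathcal L_i(X)=W_iW_i^T$ with square matrices $U_i,W_i$. Normalize by $\sum_i\operatorname{Tr}X_i=1$. This defines a real algebraic set by equations of degree at most 3 in the $2Nn^2+1$ variables $(U,W,t)$.

By Milnor's bound [14], a set defined in $\mathbb R^m$ by equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ components. Here the bound is $3\cdot25^{Nn^2}$. Each component projects onto an interval of values of $t$, which proves the claim.

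*Parts 2 and 3.* Neither isolated modes with $A_i=-I$ nor decoupled stable coordinates affect H), so we may increase $N$ and $n$ freely.

For part 2, put $z_0=4\lambda-6$ and $z_{j+1}=z_j^2-2$. If $z_0=2\cos\phi$, then $z_k=2\cos(2^k\phi)$. The set $\{z_k\le0\}$ therefore has $2^{k-1}$ components in $(1,2)$. Theorem 4.1 realizes it with $O(k)$ modes.

For part 3, apply Theorem 3.1 to $\psi(b)=b_k$. With $5k-1$ modes, H) fails on $2^{k-1}$ intervals that are separated by points where it holds.

*Part 4.* For $n=1$, an obstruction vanishes in every mode with $B_i\ne0$, and the inequalities of those modes hold automatically. Let $G(t)$ be the principal submatrix of $\operatorname{diag}(2A_i)+\Pi(t)$ on the remaining modes. If there are none, H) always holds.

Otherwise, by the Perron–Frobenius theorem, the spectral abscissa of $G(t)$ is an eigenvalue, and an obstruction exists exactly when it is nonnegative. If H) holds somewhere, then $\det G(t)$ is a nonzero polynomial of degree at most $N$. It vanishes at every boundary point, relative to $[0,1]$, of the set where H) fails. That set thus has at most $N+1$ components. ∎
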